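# A PROOF OF MADANSKY'S INEQUALITIES WITHOUT DUALITY OR SEPARATION

Claude

*Autonomous unpublished manuscript*

Madansky's theorem orders four quantities attached to a linear program with fixed coefficients and a random right-hand side of finite mean. These are the expected cost of the "expected value solution," when that solution exists, and the values of the "here-and-now," "wait-and-see," and mean-value problems. This note gives a short, self-contained proof. Two independent realizations are combined so that one linear form vanishes while the mean is only rescaled, and induction on the dimension does the rest. No duality, separating hyperplane, continuity, or theory of basic solutions is used. Madansky's upper bound is also recovered for a right-hand side confined to a rectangle, with independent components and finite optimal values at the vertices.

---

In [11] Madansky proved a chain of three inequalities for the two-stage problem of Dantzig [1]. Two of them follow from the meaning of a minimum. The third says that replacing the right-hand side by its mean cannot give a value above the expected optimal cost. All the work lies in this third inequality.

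Madansky obtains it by proving that the optimal cost is convex and continuous, boundary points included, and then citing Jensen's inequality. Convexity followed by Jensen's inequality is still the route to such bounds in the recent survey [9]. Continuity can be avoided by using the fact that the mean of a random vector in a convex set belongs to that set (cf. [3], [5], [8]). The standard proof of that fact combines a separation theorem with an induction on the dimension.

Two other arguments use linear programming theory instead. That of Vajda [13], reported in [11], takes an optimal dual vector for the mean right-hand side, and so rests on the strong duality theorem. One can also average optimal solutions, after choosing them measurably and integrably, for instance by a decomposition into optimal bases (cf. [14]).

We shall keep the induction on the dimension and dispense with all of these theorems. The observation is that the hyperplane in the induction need not separate or support anything. *Any* hyperplane through the origin and the mean will do, because realizations on its two sides can be combined in pairs so as to land on it.

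Let us begin with the nonstochastic problem. For fixed $A$, $B$, $c$, $f$, an $m$-vector $b$, and $x\ge 0$, put[^1]

$$C(b,x)=\min\{c'x+f'y:\ Ax+By=b,\ y\ge 0\},\qquad v(b)=\min_{x\ge 0}C(b,x).$$

The pairs consisting of a right-hand side and a budget sufficient to meet it form the set

$$K=\{(Ax+By,\ t):\ x\ge0,\ y\ge0,\ t\ge c'x+f'y\}\subseteq\mathbb R^{m+1}.$$

This is a *convex cone*: it contains $0$ and every nonnegative combination of its members. By definition, for real $t$,

$$t>v(b)\ \Longrightarrow\ (b,t)\in K\ \Longrightarrow\ t\ge v(b). \tag{1}$$

We need to know nothing else about $K$, not even that it is closed. The statement of the following lemma is classical; the simplification lies in its proof.

**Lemma:** *If a random vector $Z$ with finite mean lies almost surely in a convex cone $K$ of a finite-dimensional real vector space, then $EZ\in K$.*

**Proof:** Use induction on the dimension of the space. In dimension at most one, $K$ is $\{0\}$, a closed half-line, or the whole line, and the claim is clear.

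In higher dimension, choose any nonzero linear form $\ell$ with $\ell(EZ)=0$. The lemma holds by induction for the cone $K_0=K\cap\ker\ell$ in the space $\ker\ell$. Put $u=\ell(Z)$. Since $Eu=0$, the positive and negative parts of $u$ have a common mean $a=Eu^+=Eu^-$. If $a=0$, then $Z\in K_0$ almost surely and we are done.

If $a>0$, let $\tilde Z$ be an independent copy of $Z$, put $\tilde u=\ell(\tilde Z)$, and set

$$Y=u^+\,\tilde Z\,\mathbf 1_{\{\tilde u\le 0\}}+\tilde u^-\,Z\,\mathbf 1_{\{u>0\}}. \tag{2}$$

The coefficients are nonnegative, so $Y\in K$ almost surely. Also $Y=u\tilde Z-\tilde uZ$ when $u>0\ge\tilde u$, and $Y=0$ otherwise, so $\ell(Y)=0$. Each term of (2) is a product of two independent integrable factors. Hence $Y$ is integrable, and

$$EY=a\,E\big[Z\,\mathbf 1_{\{u\le0\}}\big]+a\,E\big[Z\,\mathbf 1_{\{u>0\}}\big]=a\,EZ .$$

By induction $a\,EZ\in K_0$, and therefore $EZ\in K$. ∎

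Now let $b$ be random with finite mean,[^2] and let $\bar x(Eb)$ minimize $C(Eb,x)$. A minimum is no larger than any particular value, so

$$EC(b,\bar x(Eb))\ge\min_x EC(b,x).$$

Next, $C(b,x)\ge v(b)$ for every $b$ and every $x\ge0$. Taking expectations and then minimizing over $x$ gives

$$\min_x EC(b,x)\ge Ev(b).$$

For the third inequality, let $t$ be an integrable random variable with $(b,t)\in K$ almost surely. The lemma gives $(Eb,Et)\in K$, so by (1),

$$Et\ge v(Eb). \tag{3}$$

In the ordinary case, where the minimum $v(b)$ is attained and has finite mean, take $t=v(b)$. Then (3) is the required inequality $Ev(b)\ge v(Eb)$.

The remaining cases also follow from (3). If $Ev(b)=+\infty$ there is nothing to prove. Otherwise $t_N=\max\{v(b),-N\}+1/N$ is integrable and almost surely exceeds $v(b)$. Thus $Et_N\ge v(Eb)$ by (1) and (3), and $Et_N$ decreases to $Ev(b)$ by monotone convergence.

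This completes the proof of Madansky's main result.

**Theorem:** *Let $A,B,c,f$ be fixed, and let $b$ have any distribution with finite mean. Then*

$$EC(b,\bar x(Eb))\ \ge\ \min_x EC(b,x)\ \ge\ E\min_x C(b,x)\ \ge\ \min_x C(Eb,x).$$

*The first inequality holds for every minimizer $\bar x(Eb)$ of $C(Eb,x)$. The other two hold whether or not such a minimizer exists.*

The assumption in [11] that every first-stage decision has a feasible second stage has not been used. Nor did we assume that $b$ is bounded or has independent components. No separate argument was needed for a mean on the boundary of the set of feasible right-hand sides.

The ingredients of the proof have earlier sources.

- Pairing positive with negative terms to eliminate one equation is the method of Dines [2] for positive solutions of linear systems. It is also the basic step of the double description method [12].
- The weights in (2) are those of the familiar representation of a centered law on the line as a mixture of centered two-point laws, used in the Skorokhod embedding ([7], Chapter 14).
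- Treating the cost as one more coordinate of the random vector is the device used for Jensen's inequality by Klebanov [8].

What is offered here is their combination into a complete proof of the theorem, which we have not seen elsewhere.

A reader who takes strong duality as given will find Vajda's deduction shorter to write down. But an optimal dual vector is a linear function that lies below $v$ and touches it at $Eb$, and its existence is the substance of that proof. The three paragraphs proving the lemma replace the duality theorem together with its proof. They do not construct a dual vector implicitly, since they apply to arbitrary convex cones, for which none need exist.[^3]

Madansky's second theorem, the upper bound that goes back to Edmundson [4] and to [10], can also be read off from $K$. We include the usual interpolation argument for completeness and claim no novelty for it.

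Suppose that $\beta_{j1}\le b_j\le\beta_{j2}$, where $\beta_{j1}<\beta_{j2}$ are finite, for $j=1,\dots,m$. A nonrandom component may simply be held fixed and left out of the products below. For $\phi\in\{1,2\}^m$ let $\beta_\phi=(\beta_{1\phi_1},\dots,\beta_{m\phi_m})$ be the corresponding vertex, and suppose that every $v(\beta_\phi)$ is finite. Define

$$\lambda_{j1}(b)=\frac{\beta_{j2}-b_j}{\beta_{j2}-\beta_{j1}},\qquad \lambda_{j2}(b)=1-\lambda_{j1}(b),\qquad w_\phi(b)=\prod_{j=1}^m\lambda_{j\phi_j}(b).$$

These weights are nonnegative and sum to one, and $\sum_\phi w_\phi(b)\beta_\phi=b$. For $\varepsilon>0$ each point $(\beta_\phi,\,v(\beta_\phi)+\varepsilon)$ lies in $K$, and hence so does the combination of these points with weights $w_\phi(b)$. Using (1) and letting $\varepsilon\to0$, we get $v(b)\le\sum_\phi w_\phi(b)v(\beta_\phi)$. Taking expectations yields the following bound (cf. [6] for dependent components).

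**Theorem:** *If $b$ lies in the above rectangle and $v$ is finite at its vertices, then*

$$E\min_x C(b,x)\le\sum_\phi \big(Ew_\phi(b)\big)\min_x C(\beta_\phi,x).$$

*If the components of $b$ are independent, then $Ew_\phi(b)=w_\phi(Eb)$, and the right side is the bound $H^*(Eb)$ of [11].*

To see the pairing at work, take the example from [1] that is discussed in [11]. Up to 100 units can be shipped in advance at unit cost 1, and any shortfall against the demand $d$ is made up at unit cost 2. Thus $b=(100,d)$, and $v(b)=d+(d-100)^+$ for $d\ge0$. To make the last inequality strict, let us take $d$ uniform on $[80,120]$.

Put $Z=(100,d,v(b))$, and let $\ell$ be the second coordinate minus the first. Then $u=d-100$ and $a=5$. On the event $u>0\ge\tilde u$, formula (2) reads

$$Y=(u-\tilde u)\,(100,100,100)+(0,0,\,u|\tilde u|).$$

So a plan for a high demand and a plan for a low demand have been blended into a multiple of a plan for the mean demand, with a nonnegative excess cost. Averaging gives $EY=5\,(100,100,105)=a\,EZ$. The four quantities of the first theorem are here $110,\ 110,\ 105,\ 100$.

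In sum, the comparison of the "wait-and-see" problem with the mean-value problem needs only one property of a linear program: feasible plans can be added and rescaled. Pairing two realizations, one dimension at a time, extends that property from sums to expectations.

[^1]: Throughout, "min" means the infimum if the minimum is not attained, and $+\infty$ if there is no feasible point. First-stage decisions $x$ are always nonnegative.

[^2]: The functions $v$ and $C(\cdot,x)$ are Borel measurable. Indeed, $\{b:v(b)<s\}$ is a linear image of $\{(x,y)\ge0:c'x+f'y<s\}$, and so is a countable union of compact sets. The same argument applies with $x$ fixed. An expected cost is taken to be $+\infty$ whenever the positive part of the cost has infinite mean. With this convention all the expected costs are defined, and expectation preserves order.

[^3]: For example, let $v(b)=-\sqrt{b_1b_2}$ for $b\ge0$. The set $\{(b,t):b\ge0,\ t\ge v(b)\}$ is a convex cone, so the lemma applies. Yet no linear function below $v$ touches it at $(1,0)$: such a function would have the form $\pi b_2$, with $\pi\varepsilon\le-\sqrt\varepsilon$ for all $\varepsilon>0$, which is impossible.
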